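# When is the saddlepoint approximation to the sign-flipping test accurate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign-flipping test is exact without moment assumptions, yet the known guarantees for its saddlepoint approximation require a nearly normal resampling distribution. We find necessary and sufficient conditions for the Lugannani–Rice formula to have uniformly vanishing relative error for i.i.d. data. For $p$-values bounded away from zero, the data must be in the domain of attraction of the normal law. For $p$-values tending to zero subexponentially, the condition is membership in Feller's class, which contains every stable domain of attraction. For exponentially small $p$-values, the only obstruction is a lattice. In particular, the approximation is accurate for small $p$-values even with Cauchy data, where its relative error is asymptotic to a constant, about $0.105$, divided by $\log(1/p)$. We deduce relative Type-I error bounds at vanishing levels. Necessity in the first regime rests on a rigidity theorem: among continuous limits of Rademacher sums, the formula is exact only for the normal law.

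## 1 Introduction

### 1.1 Saddlepoint approximations without moment conditions

The sign-flipping test (Fisher, 1935) compares $X_1+\dots+X_n$ with the $2^n$ sums obtained by changing signs. It is valid for every symmetric distribution, however heavy its tails. Its drawback is cost, since resolving the very small $p$-values needed in multiple testing can take billions of resamples. Daniels (1955) proposed replacing the resampling by a saddlepoint approximation (SPA), now usually written in the form of Lugannani and Rice (1980).

Niu, Ray Choudhury and Katsevich (2024a) proved that this approximation has vanishing relative error when the errors have $4+\delta$ moments and the mean tends to zero. Niu et al. (2024b) later obtained a finite-sample bound. For sign flips at cutoff $y$, it has order
$$
\Big(1+\frac{y}{\|X\|}\Big)\frac{\sum_i|X_i|^3}{\|X\|^3},
$$
where $\|\cdot\|$ is the Euclidean norm. Both results apply only when $\max_i|X_i|/\|X\|\to0$, that is, when the resampling distribution is asymptotically normal.

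Two questions remain. **First,** is this restriction necessary? The SPA uses the entire cumulant-generating function, so it could conceivably succeed where the central limit theorem fails. **Second,** does the answer change for small $p$-values, which are the reason for using the SPA?

### 1.2 Our contributions

**We characterize the distributions for which the SPA to the sign-flipping test is accurate** (Theorem 4). For i.i.d. data, the answer depends on the size of the $p$-value.

| Range of $p$-values | The relative error vanishes uniformly if and only if the data law is |
|---|---|
| bounded away from zero | in the domain of attraction of the normal law |
| $p\to0$ with $\log(1/p)=o(n)$ | in the Feller class |
| $\log(1/p)$ of order $n$, away from its maximum | not supported on a lattice $\tau\mathbb Z$ |

The first row answers the first question. It follows from **a Lindeberg–Feller criterion for the SPA** (Theorem 3), valid for arbitrary arrays: at fixed levels, the SPA is consistent exactly when $\max_i|X_i|/\|X\|\to0$. The difficult direction is necessity. We must show that the Lugannani–Rice formula is not exact for any non-Gaussian infinite Rademacher series (Proposition 1).

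The second row answers the second question. **For small $p$-values, the SPA remains accurate far outside the scope of the central limit theorem.** In the Feller class, its relative error is at most of order
$$
\frac1{\log(1/p)}+\sqrt{\frac{\log(1/p)}n},
$$
without a finite mean or any smoothness (Theorem 2). This bound also covers conditional randomization tests with a binary covariate and fitted residuals. For the sign-flipping test, it yields Type-I error $(1+o(1))\alpha$ at vanishing levels (Corollary 2). For regularly varying tails, we find the exact constant in the first term (Theorem 5).

### 1.3 Related work

The closest results are those of Niu et al. (2024a, 2024b); the latter builds on Sakhanenko (1991). Earlier work on SPAs for resampling includes Robinson (1982), Davison and Hinkley (1988), and Hu, Robinson and Wang (2012). We use the tilting argument common to this literature. The second-order term in Theorem 1 is the classical one (Daniels, 1987). Jing, Shao and Zhou (2004) dispense with moments in a different problem, the sampling distribution of Student's statistic under a given smooth law.

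Our first criterion parallels the theorem of Giné, Götze and Mason (1997) on Student's statistic. Exactness of the saddlepoint *density* was studied by Daniels (1980) and Blæsild and Jensen (1985). We know of no corresponding result for the tail formula.

The use of truncated variances to control characteristic functions goes back to Feller (1967); see Jain and Pruitt (1987) for related tail estimates. Montgomery-Smith (1990) determined Rademacher tails up to constants in the cutoff and exponent. Precise tail asymptotics for certain fixed infinite series were obtained by Lifshits (1997) and Iksanov and Wachtel (2024). The third row of the table is a moment-free result of the type proved by Bahadur and Ranga Rao (1960) and, for random weights, by Bovier and Mayer (2015). We include it to complete the classification.

### 1.4 Overview of the paper

Section 2 states the general results, and Section 3 applies them to the sign-flipping test. Sections 4 and 5 prove the general results. Section 6 is a discussion, and the appendices contain the remaining proofs.

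## 2 SPA for weighted sums of conditionally independent signs

Let the weights $x\in\mathbb R^n\setminus\{0\}$ and the biases $\theta_1,\dots,\theta_n\in[-\Theta,\Theta]$ be measurable with respect to a $\sigma$-algebra $\mathcal F_n$. Given $\mathcal F_n$, let $\xi_1,\dots,\xi_n\in\{-1,1\}$ be independent with means $\tanh\theta_i$. Define
$$
S=\sum_{i=1}^n x_i(\xi_i-\tanh\theta_i),\qquad p(y)=\mathbb P[S\ge y\mid\mathcal F_n],\qquad L(y)=\log\frac1{p(y)}.
$$
We call the signs *fair* if all $\theta_i=0$. Since $p$ is a function of $(x,\theta)$, we treat these as fixed whenever their distribution plays no role.

### 2.1 Tail classes for the weights

Let $X$ be a random variable with $q=\mathbb P[X\ne0]>0$, and put
$$
R_X(t)=\frac{t^2\,\mathbb P[|X|>t]}{\mathbb E[X^2;|X|\le t]}.
$$

**Definition 1.** The variable $X$ is in the *domain of attraction of the normal law* (DAN) if $R_X(t)\to0$ as $t\to\infty$. It is in the *Feller class* if $\limsup_{t\to\infty}R_X(t)<\infty$. It is *arithmetic* if $X\in\tau\mathbb Z$ almost surely for some $\tau>0$.

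DAN contains all laws with finite variance. The Feller class contains DAN and all laws for which $\mathbb P[|X|>t]$ is regularly varying with negative index.

### 2.2 The saddlepoint approximation

Let $K(s)=\log\mathbb E[e^{sS}\mid\mathcal F_n]$. Then
$$
K''(s)=\sum_i x_i^2\operatorname{sech}^2(\theta_i+sx_i),\qquad I(s)\equiv sK'(s)-K(s)=\int_0^s tK''(t)\,dt.
$$
For $y$ strictly between the extreme values of $S$, the equation $K'(s)=y$ has a unique root. Put $\lambda=s\sqrt{K''(s)}$ and $r=\operatorname{sgn}(s)\sqrt{2I(s)}$. The Lugannani–Rice approximation is
$$
\hat p(y)=1-\Phi(r)+\phi(r)\Big\{\frac1\lambda-\frac1r\Big\}.\tag{1}
$$
At $s=0$ it is defined by continuity. If there is no root, we set $\hat p(y)=1$. Both $p$ and $\hat p$ are unchanged when $x$ and $y$ are multiplied by the same positive number.

We measure accuracy over a range of $p$-values by
$$
\operatorname{RE}(a,b)=\sup\Big\{\Big|\frac{p(y)}{\hat p(y)}-1\Big|:\ y>0,\ a\le L(y)\le b\Big\},
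$$
with $\sup\varnothing=0$. Our bounds involve the functions
$$
H(u)=\sum_i\min(u^2x_i^2,1),\qquad D_s(u)=\sum_i\sin^2(ux_i)\operatorname{sech}^2(\theta_i+sx_i).
$$
The quantity $H(s)$ acts as the effective sample size at saddlepoint $s$. Finally, with $\kappa_j=K^{(j)}(s)/K''(s)^{j/2}$, let
$$
\mathcal E(s)=\frac{\kappa_4}8-\frac{5\kappa_3^2}{24}-\frac{\kappa_3}{2\lambda}-\frac1{\lambda^2}+\frac{\lambda}{r^3}.\tag{2}
$$

### 2.3 Statement of main results

We begin with a finite-sample expansion that places no restriction on the largest weights.

**Theorem 1.** *For each $\delta>0$ there are $C$ and $N_0$, depending only on $\delta$ and $\Theta$, with the following property. Let $0<s\le U$ and $y=K'(s)$. Suppose that $H(s)\ge N_0$ and*
$$
D_s(u)\ge\delta H(s)\min(1,u^2/s^2)\qquad\text{for }0<u\le U.\tag{3}
$$
*Then $|\mathcal E(s)|\le C/H(s)$ and*
$$
\Big|\frac{p(y)}{\hat p(y)}-1-\mathcal E(s)\Big|\le\frac{C}{H(s)^{3/2}}+\frac{40s}{U}.\tag{4}
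$$
*If also $s\le U/100$, then $|p(y)/\hat p(y)-1|\le1/2$ and $|L(y)-I(s)|\le\log H(s)$.*

In the Feller class, condition (3) holds with high probability over a wide range of saddlepoints.

**Theorem 2.** *Let $X_1,\dots,X_n$ be i.i.d. from a law in the Feller class. There are $c,C>0$, depending only on this law and on $\Theta$, such that the following holds. For each $N\ge C$, there is an event $\mathcal A_N\in\sigma(|X_1|,\dots,|X_n|)$ of probability at least $1-Ce^{-cN}$ on which*
$$
\Big|\frac{p(y)}{\hat p(y)}-1\Big|\le C\Big\{\frac1{L(y)}+\sqrt{\frac{L(y)}n}\Big\}\qquad\text{whenever }N\le L(y)\le cn.\tag{5}
$$
*The bound holds simultaneously for all biases in $[-\Theta,\Theta]$ and all weights with $\sum_i(x_i-X_i)^2\le cn$.*

At fixed levels, the situation is different.

**Theorem 3.** *Let the signs be fair, and let $x^{(n)}$ be any sequence of nonzero deterministic weight vectors. Write $S_n$, $p_n$, $\hat p_n$ and $\operatorname{RE}_n$ for the corresponding objects. The following are equivalent:*

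*(a) $\max_i|x_i^{(n)}|/\|x^{(n)}\|\to0$;*

*(b) $\operatorname{RE}_n(0,b)\to0$ for every $b>0$;*

*(c) $p_n(S_n)/\hat p_n(S_n)\to1$ in probability.*

### 2.4 Remarks on the main results

**Remark 1 (Why small $p$-values are easier).** With heavy tails, a few weights dominate $S$. Tilting by $s$ nearly fixes the signs of weights much larger than $1/s$. In the Feller class, the remaining variance is spread over an effective number of terms of order $\log(1/p)$. The tilted law is therefore nearly normal even though the original law is not. Still smaller weights supply the smoothing that is usually obtained from a density.

**Remark 2 (Conditional randomization).** Consider the distilled conditional randomization test with a binary covariate, as studied by Niu et al. (2024b). Its resampled statistic is $S/2$, where $x_i$ is a fitted response residual and $(1+\tanh\theta_i)/2$ is a fitted propensity. Theorem 2 applies if the true residuals are i.i.d. in the Feller class, the in-sample mean squared error of the fit tends to zero, and the fitted propensities stay away from $0$ and $1$. The fits and the cutoff may depend on the same data, because (5) is simultaneous.

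**Remark 3 (Moments do not determine the answer).** The Cauchy law is in the Feller class. On the other hand, let $t_k=2^{2^k}$ and take $\mathbb P[|X|=t_k]$ proportional to $k!/t_k^2$. This law has all moments of order less than two. Yet $R_X(t_k-)\to\infty$, so it is outside the class.

## 3 Application: Sign-flipping test

### 3.1 The test and its SPA

In this section, the signs are fair and the weights are the data. Thus $K(s)=\sum_i\log\cosh(sX_i)$, and $p$ and $\hat p$ depend only on the magnitudes $|X_i|$. With $T_n=\sum_iX_i$, the exact $p$-value is $p(T_n)$ and its approximation is $\hat p(T_n)$.

Under the null hypothesis, the joint law of the data is invariant under coordinatewise sign changes. Given the magnitudes, $T_n$ then has the law of $S$. In particular, $p(T_n)\le t$ has conditional probability at most $t$.

### 3.2 Necessary and sufficient conditions

The next theorem does not assume symmetry, so it also applies under alternatives.

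**Theorem 4.** *Let $X_1,X_2,\dots$ be i.i.d. copies of $X$, with $q=\mathbb P[X\ne0]>0$.*

*(i) $\operatorname{RE}_n(0,b)\to0$ in probability for every $b>0$ if and only if $X$ is in DAN.*

*(ii) $\operatorname{RE}_n(a_n,b_n)\to0$ in probability for all $a_n\to\infty$ and $b_n=o(n)$ if and only if $X$ is in the Feller class.*

*(iii) $\operatorname{RE}_n(\epsilon n,(q\log2-\epsilon)n)\to0$ in probability for every $\epsilon>0$ if and only if $X$ is not arithmetic.*

The smallest positive value of $p$ is $2^{-qn+o(n)}$, which explains the upper endpoint in (iii). At the observed cutoff, the criterion behind (i) requires neither identical distributions nor independent magnitudes.

**Corollary 1.** *Suppose that the law of $(X_{1n},\dots,X_{nn})$ is invariant under coordinatewise sign changes, and that this vector is nonzero with probability tending to one. Then*
$$
\frac{p(T_n)}{\hat p(T_n)}\xrightarrow{\mathbb P}1\qquad\Longleftrightarrow\qquad\frac{\max_iX_{in}^2}{\sum_iX_{in}^2}\xrightarrow{\mathbb P}0.
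$$

### 3.3 Guarantees at small significance levels

Convergence in probability does not control Type-I error at a vanishing level, since the exceptional event may contain all rejections. The uniform bound in Theorem 2 does.

**Corollary 2.** *Let $X_1,\dots,X_n$ be i.i.d. from a symmetric law in the Feller class. There are $c,C>0$, depending only on this law, such that for $e^{-cn}\le\alpha\le c$,*
$$
\Big|\frac{\mathbb P[T_n>0,\ \hat p(T_n)\le\alpha]}{\alpha}-1\Big|\le C\Big\{\frac1{\log(1/\alpha)}+\sqrt{\frac{\log(1/\alpha)}n}\Big\}.
$$

In a symmetric location model, the same bound holds for the noncoverage probability of the confidence set obtained by inverting this test. The requirement $T_n>0$ matters: with heavy tails, formula (1) can be negative at negative cutoffs, as the proof of Lemma 4 and symmetry show.

Our last result shows that the first term in (5) is sharp. Define
$$
g(\rho)=\frac{2\rho^2+7\rho+2}{3}-(2\rho)^{3/2}.
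$$
Substituting $\rho=2v^2$ gives $g(\rho)=\frac23(1-v)(1+v+8v^2-4v^3)$. Hence $g>0$ on $[0,2)$ and $g(2)=0$.

**Theorem 5.** *Let the data be i.i.d., with $\mathbb P[|X|>t]$ regularly varying of index $-\gamma$ for some $\gamma\in(0,2)$. Let $a_n\to\infty$ and $b_n=o(n^{1/3})$. Then, uniformly over cutoffs with $a_n\le L(y)\le b_n$,*
$$
\frac{p(y)}{\hat p(y)}=1-\frac{g(\gamma)/(8\gamma)+o_{\mathbb P}(1)}{\log(1/p(y))}.
$$

The SPA is thus slightly conservative in this range. For Cauchy data, the constant is $(11-6\sqrt2)/24\approx0.105$.

## 4 Proofs of Theorems 1 and 2

The letters $c,C$ denote positive constants that may change between occurrences. We write $A\asymp B$ if $cB\le A\le CB$. Lemmas 1–4 are proved in Appendix A.

### 4.1 Estimates for the cumulant-generating function

**Lemma 1.** *For $s>0$, the following hold with constants depending only on $\Theta$ and, in (b), on $j$.*

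*(a) $I(s)\asymp H(s)$.*

*(b) For some $c_0>0$, the function $K$ is analytic on the disc $|\zeta-s|\le c_0s$. On this disc, $|K^{(j)}(\zeta)|\le C_jH(s)s^{-j}$ for every $j\ge2$.*

*(c) $|\mathbb E[e^{(s+iu)S}\mid\mathcal F_n]|\le\exp\{K(s)-D_s(u)/2\}$ for real $u$.*

*(d) If $u>0$ and $v=\max(u,s)$, then $D_s(u)\ge c\,(u/v)^2\{H(2v)-H(v)\}$.*

### 4.2 Proof of Theorem 1

Constants may depend on $\delta$ and $\Theta$, and $N_0$ is taken sufficiently large. Dividing (3) by $u^2$ and letting $u\to0$ gives $\lambda^2\ge\delta H(s)$. By Lemma 1,
$$
\lambda^2\asymp r^2\asymp H(s),\qquad\kappa_j=O(\lambda^{2-j}).\tag{6}
$$
This proves the bound on $\mathcal E(s)$.

**Exponential tilting.** Let $\mathbb P_s$ have density $e^{sS-K(s)}$ with respect to the conditional law, and let $Z_s=(S-y)/\sqrt{K''(s)}$. Then
$$
p(y)=e^{-I(s)}\,\mathbb E_s[e^{-\lambda Z_s};Z_s\ge0]=e^{-I(s)}\int_0^\infty\lambda e^{-\lambda z}\,\mathbb P_s[0\le Z_s\le z]\,dz.\tag{7}
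$$

**Expansion of the tilted law.** Let $\psi$ be the characteristic function of $Z_s$ under $\mathbb P_s$. With $\mathrm{He}_j$ denoting the Hermite polynomials, define
$$
\omega=\phi\cdot\Big\{1+\frac{\kappa_3}6\mathrm{He}_3+\frac{\kappa_4}{24}\mathrm{He}_4+\frac{\kappa_3^2}{72}\mathrm{He}_6+\frac{\kappa_5}{120}\mathrm{He}_5+\frac{\kappa_3\kappa_4}{144}\mathrm{He}_7+\frac{\kappa_3^3}{1296}\mathrm{He}_9\Big\},
$$
and let $\hat\omega(t)=\int e^{itz}\omega(z)\,dz$. For $|t|\le\lambda^{1/3}$, Lemma 1(b) gives
$$
\log\psi(t)+\frac{t^2}2=\sum_{j=3}^5\frac{\kappa_j(it)^j}{j!}+O(t^6\lambda^{-4}).
$$
The right side is $O(|t|^3/\lambda)=O(1)$. Exponentiating yields
$$
|\psi(t)-\hat\omega(t)|\le C\lambda^{-4}(t^6+t^{12})e^{-t^2/2}.
$$

Put $t_*=\lambda\min(U/s,\lambda^3)$. For $\lambda^{1/3}\le|t|\le t_*$, apply (3) and Lemma 1(c) with $u=s|t|/\lambda$. They give $|\psi(t)|\le\exp(-c\lambda^{2/3})$. The same bound holds for $\hat\omega$ on this range.

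Esseen's smoothing inequality (Feller, 1971, Section XVI.3) states that
$$
\sup_z\Big|\mathbb P_s[Z_s\le z]-\int_{-\infty}^z\omega\Big|\le\frac1\pi\int_{-t_*}^{t_*}\frac{|\psi(t)-\hat\omega(t)|}{|t|}\,dt+\frac{24\sup|\omega|}{\pi t_*}.
$$
Since $t_*\le\lambda^4$ and $\sup|\omega|\le1/2$, the right side is at most $C\lambda^{-4}+12s/(\pi\lambda U)$.

**Tilting back.** Replacing the law of $Z_s$ by $\omega(z)\,dz$ changes the integral in (7) by at most twice this amount. Moreover,
$$
\int_0^\infty e^{-\lambda z}\omega(z)\,dz=\frac{\omega(0)}\lambda+\frac{\omega'(0)}{\lambda^2}+\frac{\omega''(0)}{\lambda^3}+O(\lambda^{-4}),
$$
where
$$
\frac{\omega(0)}{\phi(0)}=1+\frac{\kappa_4}8-\frac{5\kappa_3^2}{24},\qquad\frac{\omega'(0)}{\phi(0)}=-\frac{\kappa_3}2+O(\lambda^{-3}),\qquad\frac{\omega''(0)}{\phi(0)}=-1+O(\lambda^{-2}).
$$
Therefore
$$
\Big|\frac{\lambda\,p(y)}{\phi(r)}-1-\mathcal E(s)+\frac\lambda{r^3}\Big|\le C\lambda^{-3}+\frac{20s}U.
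$$
The expansion $1-\Phi(r)=\phi(r)\{r^{-1}-r^{-3}+O(r^{-5})\}$ gives
$$
\hat p(y)=\frac{\phi(r)}\lambda\Big\{1-\frac\lambda{r^3}+O(\lambda r^{-5})\Big\}.\tag{8}
$$
Dividing proves (4). If $s\le U/100$, then (4), (6) and (8) show that $|p/\hat p-1|\le1/2$ and $L(y)=I(s)+\frac12\log H(s)+O(1)$. This proves the last assertion. ∎

### 4.3 Proof of Theorem 2

Let $h(u)=\mathbb E\min(u^2X^2,1)$, and write $H_X$ for the function $H$ computed with weights $X_i$. The function $h$ is continuous and nondecreasing, with limits $0$ and $q$. Also, $h(u)/u^2$ is nonincreasing.

**Lemma 2.** *For $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that, for every law of $X$ and every $1\le N'<nq$,*
$$
\mathbb P\Big[\Big|\frac{H_X(u)}{nh(u)}-1\Big|\le\epsilon\ \text{ for all $u$ with }nh(u)\ge N'\Big]\ge1-C_\epsilon e^{-c_\epsilon N'}.
$$

**Growth of $h$.** Choose $U$ and $B$ such that $R_X(t)\le B$ for $t\ge1/(2U)$. For $u\le U$,
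$$
h(2u)-h(u)\ge3u^2\,\mathbb E\big[X^2;|X|\le1/(2u)\big]\ge\frac{3}{4(1+B)}\,h(2u).
$$
With $\eta=3/\{4(1+B)\}$, it follows that
$$
h(2u)\ge(1+\eta)h(u)\qquad\text{for }0<u\le U.\tag{9}
$$

**Transfer to the weights.** We may assume $N\le cn$, since otherwise (5) is vacuous. Let $u_0$ solve $nh(u_0)=c_1N$, where $c_1$ is a small constant chosen below. For small $c$, we have $u_0<U/100$. Let $\mathcal A_N$ be the event in Lemma 2 with $N'=c_1N$ and $\epsilon=\eta/20$.

The map $z\mapsto\min(|z|,1)$ is 1-Lipschitz, so
$$
|H(u)^{1/2}-H_X(u)^{1/2}|\le u\Big\{\sum_i(x_i-X_i)^2\Big\}^{1/2}\le u\sqrt{cn}.
$$
Also $u^2\le Ch(u)$ for $u\le2U$. For small $c$, on $\mathcal A_N$ we therefore have
$$
\Big|\frac{H(u)}{nh(u)}-1\Big|\le\frac\eta{10}\qquad\text{for }u_0\le u\le2U.\tag{10}
$$
By (9) and (10),
$$
H(2v)-H(v)\ge\frac\eta2H(v)\ge\frac\eta2H(s)\qquad\text{for }u_0\le s\le v\le U.
$$
Lemma 1(d) now gives (3) for every $s\in[u_0,U]$, with a fixed $\delta>0$.

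**The range of cutoffs.** For $N$ large enough, Theorem 1 applies to all $s\in[u_0,U/100]$. On this interval,
$$
L(K'(s))\asymp H(s)\asymp nh(s),\qquad\frac sU\le\sqrt{\frac{h(s)}{h(U)}}\le C\sqrt{\frac{L(K'(s))}n}.\tag{11}
$$
Thus (5) holds at $y=K'(s)$. The constants in (11) do not depend on $c_1$ once $c_1N$ is large. We can therefore choose $c_1$ and $c$ so that
$$
L(K'(u_0))\le N/2,\qquad L(K'(U/100))\ge2cn.\tag{12}
$$
Since $L$ is nondecreasing, every cutoff with $N\le L(y)\le cn$ lies between $K'(u_0)$ and $K'(U/100)$. ∎

## 5 Proof of Theorem 3

All signs in this section are fair. Let
$$
\iota(z)=z\tanh z-\log\cosh z=\int_0^zv\operatorname{sech}^2v\,dv,
$$
so that $I(s)=\sum_i\iota(sx_i)$. Since $K''$ is nonincreasing on $[0,\infty)$, we have $\lambda\le r$ for $s>0$.

### 5.1 Reduction to an exactness problem

Normalize $\|x^{(n)}\|=1$, order the weights by decreasing magnitude, and pad them with zeros. Every subsequence has a further subsequence along which $|x_k^{(n)}|\to a_k$ for each $k$. Put $\sigma^2=1-\sum_ka_k^2$ and
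$$
Y=\sigma Z+\sum_{k\ge1}a_k\xi_k,\tag{13}
$$
where $Z$ is an independent standard normal variable.

Let $Q(y)=\mathbb P[Y\ge y]$, and let $A\le\infty$ be the upper endpoint of the support of $Y$. The cumulant-generating function of $Y$ is
$$
K(s)=\frac{\sigma^2s^2}2+\sum_k\log\cosh(a_ks).
$$
Let $\hat Q$ be the function on $(-A,A)$ given by (1) with this $K$. Lemma 1(a,b) remains valid, with the same proof, for $H(u)=\sigma^2u^2+\sum_k\min(u^2a_k^2,1)$.

**Lemma 3.** *The function $\hat Q$ is real analytic on $(-A,A)$. Along the subsequence above, $S_n\to Y$ in distribution and $\hat p_n\to\hat Q$ locally uniformly on $(-A,A)$.*

The next lemma handles discrete limits.

**Lemma 4.** *For each $m\ge1$ there is $\eta_m\in(0,1/4)$ with the following property. Suppose that $|x_1|\ge\dots\ge|x_m|=1$ and $\sum_{i>m}x_i^2\le\eta_m^4$. Put $B=\sum_{i\le m}|x_i|$. Then $\mathbb P[B-\eta_m\le S\le B]\ge2^{-m-2}$, and every $y\in[B-\eta_m,B]$ satisfies*
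$$
\frac12\le2^mp(y)\le\frac32,\qquad0<\frac{p(y)}{\hat p(y)}\le\frac34.
$$

If $\sigma>0$ or infinitely many $a_k$ are positive, then $Y$ has no atoms. In the latter case this follows from the Erdős–Littlewood–Offord inequality, which bounds each atom by $2^{-m}\binom m{\lfloor m/2\rfloor}$ for every $m$. These limits are handled by the following rigidity result.

**Proposition 1.** *Suppose that $Y$ in (13) has no atoms and that $Q=\hat Q$ on $\operatorname{supp}(Y)\cap(-A,A)$. Then $a_1=0$, so $Y$ is normal.*

*Proof of Theorem 3.* Under (a), Lemma 3 applies to the whole sequence with $Y=Z$. Then $p_n$ and $\hat p_n$ converge locally uniformly to $1-\Phi$. Statement (c) follows by tightness. Statement (b) follows because $L(y)\le b$ implies $y\le\sqrt{2b}$, by Hoeffding's inequality.

Conversely, since $\mathbb P[p_n(S_n)<e^{-b}]\le e^{-b}$, each of (b) and (c) implies
$$
\mathbb 1(S_n>0)\Big\{\frac{p_n(S_n)}{\hat p_n(S_n)}-1\Big\}\xrightarrow{\mathbb P}0.\tag{14}
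$$
Suppose that (a) fails, and choose a subsequential limit (13) with $a_1>0$. If $\sigma=0$ and only finitely many $a_k$ are positive, then Lemma 4, after rescaling, contradicts (14).

Otherwise $Q$ is continuous and $p_n\to Q$ uniformly. Let $y\in\operatorname{supp}(Y)\cap(0,A)$. Each neighborhood of $y$ contains $S_n$ with probability eventually bounded away from zero. By (14), there are $y_n\to y$ with $p_n(y_n)/\hat p_n(y_n)\to1$. Hence $Q(y)=\hat Q(y)$.

Both $Q$ and $\hat Q$ satisfy $f(-y)=1-f(y)$, so they agree on all of $\operatorname{supp}(Y)\cap(-A,A)$. This contradicts Proposition 1. ∎

We now prove Proposition 1. Assume its hypotheses, and suppose for contradiction that $a_1>0$.

### 5.2 Bounded support

Suppose that $A<\infty$. Call $Q$ *left-analytic* at $y_0$ if it agrees on some interval $(y_0-\epsilon,y_0)$ with a function analytic at $y_0$.

We first show that $Q$ is left-analytic at every $y_0<A$. This is clear for $y_0\le-A$. Consider a gap $(u,v)$ of the support inside $[-A,A]$. Its endpoints lie in $(-A,A)$, because $Y$ has no atoms. Thus
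$$
\hat Q(u)=Q(u)=Q(v)=\hat Q(v),
$$
and the gap contains a zero of $\hat Q'$. Since $\hat Q$ is analytic and nonconstant, each compact subinterval of $(-A,A)$ meets only finitely many gaps. Each $y_0\in(-A,A)$ therefore has a left neighborhood on which $Q$ is constant or equals $\hat Q$.

Next, let $Q_1$ be the tail function of $Y-a_1\xi_1$. The identity $2Q(y)=Q_1(y-a_1)+Q_1(y+a_1)$ telescopes to
$$
2\sum_{j=0}^J(-1)^jQ(y-2ja_1)=Q_1(y+a_1)+(-1)^JQ_1\big(y-(2J+1)a_1\big).
$$
For large $J$, the right side equals $(-1)^J$ near $y=A$. The terms with $j\ge1$ are left-analytic there, so $Q$ is left-analytic at $A$ as well.

We have $Q(A-t)>0$ for $t>0$ and $Q(A)=0$. Consequently $Q(A-t)\sim bt^\nu$ as $t\downarrow0$, for some $b>0$ and some integer $\nu\ge1$. Near zero, $A-Y$ has density $b\nu t^{\nu-1}(1+O(t))$. In particular, the support contains a left neighborhood of $A$.

As $s\to\infty$, for $j=0,1,2$,
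$$
\mathbb E\big[\{s(A-Y)\}^je^{-s(A-Y)}\big]\sim b\nu\,\Gamma(\nu+j)\,s^{-\nu}.
$$
It follows that
$$
s\{A-K'(s)\}\to\nu,\qquad\lambda^2\to\nu,\qquad e^{-I(s)}\sim b\,\nu!\,e^\nu s^{-\nu}.
$$
Since $r\to\infty$, equation (8) gives
$$
\frac{Q(K'(s))}{\hat Q(K'(s))}\to\frac{\sqrt{2\pi\nu}\,\nu^\nu e^{-\nu}}{\nu!}<1,
$$
by the strict form of Stirling's inequality. This contradicts exactness.

### 5.3 Unbounded support: a differential equation

From now on $A=\infty$, so $\sigma>0$ or $\sum_ka_k=\infty$. In both cases $Y$ has full support. In the second case, greedy choices of signs make the partial sums converge to any prescribed point, while the remaining variance tends to zero. Hence $Q=\hat Q$ on $\mathbb R$. Also, $H(s)\to\infty$.

For $s>0$, let a dot denote $s\,d/ds$. Note that $\dot I=\lambda^2$, and define
$$
\rho=\frac{\dot I}{I}=\frac{2\lambda^2}{r^2}\in(0,2],\qquad d=\frac{\dot\rho}{\rho}.
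$$
We show in this subsection that $\rho(s)\to2$.

First we express $\mathcal E$ in these variables. Put $\beta=\ddot I/\dot I=\rho+d$. Differentiating $\lambda^2=s^2K''(s)$ twice gives
$$
\lambda\kappa_3=\beta-2,\qquad\lambda^2\kappa_4=\dot\beta+(\beta-2)(\beta-3).
$$
Substitution in (2) gives $8\lambda^2\mathcal E=\dot\beta-(2\beta^2+7\beta+2)/3+(2\rho)^{3/2}$. Equivalently,
$$
8\lambda^2\mathcal E=\dot d-g(\rho)-\frac{d(\rho+2d+7)}3.\tag{15}
$$
This identity does not use exactness. The next lemma does.

**Lemma 5.** *If $s\to\infty$ along a sequence on which $\rho(s)$ is bounded away from zero, then $\lambda^2\mathcal E(s)\to0$.*

*Proof.* By Lemma 1, the relations (6) hold along the sequence, and $\lambda\to\infty$. Let $Y_s$ have the law of $Y$ tilted by $s$, and let $E$ be an independent standard exponential variable. Then
$$
y\mapsto s\,e^{sy-K(s)}Q(y)
$$
is the probability density of $Y_s-E/s$. We compute its total mass using $Q=\hat Q$.

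Substitute $y=K'(t)$ and $t=s(1+v/\lambda)$. For $|v|\le\lambda^{1/3}$, Lemma 1(b) gives
$$
\frac{y-K'(s)}{\sqrt{K''(s)}}=v\{1+O(|v|/\lambda)\}.
$$
It also shows that $V=\{Y_s-E/s-K'(s)\}/\sqrt{K''(s)}$ satisfies $\mathbb Ee^{|V|}\le C$. The window $|v|\le\lambda^{1/3}$ therefore carries mass $1-O(\exp(-\lambda^{1/3}/2))$.

Apply (8) at $t$, and use $\lambda(t)/r(t)^3=\lambda/r^3+O(|v|\lambda^{-3})$. In this window, the density with respect to $v$ is
$$
\frac1{\sqrt{2\pi}}\exp\Big\{-\int_s^t(w-s)K''(w)\,dw\Big\}\sqrt{\frac{K''(t)}{K''(s)}}\;\frac st\;\Big\{1-\frac\lambda{r^3}+O\big((1+|v|)\lambda^{-3}\big)\Big\}.
$$
The integral in the exponent is $v^2/2+\kappa_3v^3/3+\kappa_4v^4/8+O(|v|^5\lambda^{-3})$. Up to an error whose integral is $O(\lambda^{-3})$, the density is thus $\phi(v)$ times
$$
\Big(1-\frac{\kappa_3v^3}3-\frac{\kappa_4v^4}8+\frac{\kappa_3^2v^6}{18}\Big)\Big(1+\frac{\kappa_3v}2+\frac{(2\kappa_4-\kappa_3^2)v^2}8\Big)\Big(1-\frac v\lambda+\frac{v^2}{\lambda^2}\Big)\Big(1-\frac\lambda{r^3}\Big).
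$$
Integration gives
$$
1=1-\frac{\kappa_4}8+\frac{5\kappa_3^2}{24}+\frac{\kappa_3}{2\lambda}+\frac1{\lambda^2}-\frac\lambda{r^3}+O(\lambda^{-3}).
$$
Hence $\mathcal E(s)=O(\lambda^{-3})$. ∎

The function $\rho$ cannot tend to zero. If it did, then $I(s)=O(s^{1/2})$ and $K''(s)\le2I(s)/s^2=O(s^{-3/2})$. This would give $A=\lim_{s\to\infty}K'(s)<\infty$.

Suppose that $\rho$ does not tend to $2$ either. Then there are $s_k\to\infty$ with
$$
\rho(s_k)\to\rho_*\in(0,2),\qquad\liminf_k\dot\rho(s_k)\ge0.\tag{16}
$$
If $\rho$ has no limit, take upcrossings of a level strictly between its lower and upper limits. If it has a limit, apply the mean value theorem on the logarithmic scale.

Let $I_k(t)=I(s_kt)/I(s_k)$ for $t\ge1$. Since $0<\rho\le2$, we have $1\le I_k(t)\le t^2$. By Lemma 1(a,b), every derivative of $I_k$ is bounded on compact sets, uniformly in $k$. Along a subsequence, $I_k$ therefore converges locally uniformly, with all derivatives, to a function $I_\infty\ge1$.

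Let $\rho_\infty=\dot I_\infty/I_\infty\in[0,2]$. Wherever $\rho_\infty>0$, put $d_\infty=\dot\rho_\infty/\rho_\infty$. At each such point $t$, Lemma 5 applies to the sequence $s_kt$. Passing to the limit in (15) gives
$$
\dot d_\infty=g(\rho_\infty)+\frac{d_\infty(\rho_\infty+2d_\infty+7)}3.\tag{17}
$$

At $t=1$, (16) gives $d_\infty\ge0$ and $g(\rho_\infty)>0$. So $d_\infty>0$ immediately to the right of $1$. As long as $d_\infty>0$, the function $\rho_\infty$ increases and (17) remains valid. Since $g\ge0$ on $[0,2]$, the function $d_\infty$ increases too. Thus $d_\infty$ is positive and increasing on all of $(1,\infty)$. This forces $\log\rho_\infty(t)\to\infty$, contradicting $\rho_\infty\le2$.

We conclude that $\rho(s)\to2$.

### 5.4 Unbounded support: analytic continuation

We first show that $Y$ has an entire density. Define
$$
G(u)=\sigma^2u^2+\sum_{k:\,a_ku\le1}a_k^2u^2,\qquad\vartheta=\sup_{z\ge1}\frac{z^2\operatorname{sech}^2z}{\iota(z)}.
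$$
The ratio in this supremum is continuous, is less than $2$ at each point, and tends to zero at infinity. Hence $\vartheta<2$.

Separating small and large weights gives $\lambda(u)^2\le G(u)+\vartheta I(u)$. Since $\rho\to2$, for large $u$ we have
$$
G(u)\ge\{\rho(u)-\vartheta\}I(u)\ge cu^{3/2}.
$$
The inequality $\cos z\le e^{-z^2/2}$ on $[-1,1]$ gives $|\mathbb Ee^{iuY}|\le e^{-G(u)/2}$. By Fourier inversion, $Y$ has a density $f$ that extends to an entire function.

The moment-generating function $M(s)=\mathbb Ee^{sY}$ is entire. It has a zero, of some order $m\ge1$, at $s_0=i\pi/(2a_1)$. On the connected set $\Omega=\{M\ne0\}$, the functions $K'=M'/M$, $K''$ and $K'''$ are holomorphic. Define the following meromorphic functions on $\Omega$:
$$
P=\sqrt{2\pi}\,\frac{e^{sK'}}{M}\,f(K')K'',\qquad W=sK'',\qquad R=\frac1{s^2K''}\Big(W+\frac1s+\frac{K'''}{2K''}\Big)^2.
$$

Differentiate the identity $Q(K'(s))=\hat Q(K'(s))$ for real $s>0$. Using $rr'=W$, we obtain
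$$
P=\frac1\lambda\Big(W+\frac1s+\frac{K'''}{2K''}\Big)-\frac W{r^3}.
$$
Thus $(P+Wr^{-3})^2=R$. Isolating the term in $r^{-3}$, squaring again, and using $r^6=8I^3$ gives
$$
\big\{8(P^2-R)I^3+W^2\big\}^2=32P^2W^2I^3.\tag{18}
$$

Continue (18) analytically from $s=1$ along a loop in $\Omega$ that winds $k$ times around $s_0$ and around no other zero of $M$. The functions $P$, $W$ and $R$ return to their original values. However, $I=sK'-\log M$ changes by $-2\pi imk$.

At $s=1$, equation (18) is a polynomial equation in $I$ with constant term $W(1)^4\ne0$. We have shown that it has the infinitely many roots $I(1)-2\pi imk$. This contradiction proves Proposition 1 and completes the proof of Theorem 3. ∎

## 6 Discussion

At fixed levels, the SPA for the sign-flipping test is consistent for exactly the same data as the normal approximation. For small $p$-values, it is accurate throughout the much larger Feller class. The known moment conditions are therefore unnecessary for many of the multiple-testing problems that motivate its use.

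Several questions remain. First, our necessity results concern fair signs. Second, the Feller condition is necessary for uniform accuracy over small $p$-values; we do not claim that it is necessary for Type-I error control along a given sequence of levels. Third, Theorem 2 requires bounded biases, so it excludes increasingly rare binary covariates. Finally, we do not know whether the Lugannani–Rice formula is exact for some non-normal law outside the family (13).

## Appendix A: Proofs of supporting lemmas

### A.1 Proof of Lemma 1

(a) The $i$th contribution to $I(s)$ is $\int_0^{s|x_i|}z\operatorname{sech}^2(z\pm\theta_i)\,dz$. The integrand is within a factor $e^{2\Theta}$ of $z\operatorname{sech}^2z$. The integral is therefore comparable to $\min(s^2x_i^2,1)$.

(b) Let $2c_0=1/(2\Theta+4)$ and $|\zeta-s|\le2c_0s$. Put $z=s|x_i|$ and $w=\theta_i+\zeta x_i$. If $z\le2\Theta+4$, then $|\operatorname{Im}w|\le1$ and $|\cosh w|\ge\cos1$. Otherwise $|\operatorname{Re}w|\ge z/4+2$, and $|\cosh w|\ge\sinh|\operatorname{Re}w|\ge e^{z/4}$.

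Thus the moment-generating function has no zero in this disc, and
$$
s^2|K''(\zeta)|\le C\sum_is^2x_i^2e^{-s|x_i|/2}\le CH(s).
$$
Cauchy's estimates give the remaining bounds on the disc of radius $c_0s$.

(c) Apply to each factor the identity
$$
\frac{|\cosh(a+ib)|^2}{\cosh^2a}=1-\sin^2b\,\operatorname{sech}^2a,
$$
and use $1-z\le e^{-z}$.

(d) If $v|x_i|\le1$, the $i$th term of $D_s(u)$ is at least $cu^2x_i^2$. Also, $H(2v)-H(v)\le3\sum_{i:\,v|x_i|\le1}v^2x_i^2$. Combining these proves the claim. ∎

### A.2 Proof of Lemma 2

Choose $u_k$ with $nh(u_k)=N'(1+\epsilon/4)^k$, for all $k\ge0$ such that this value is less than $nq$. Add the final grid point $u=\infty$, at which $H_X$ counts the nonzero observations.

At each grid point, $H_X(u)$ is a sum of independent variables in $[0,1]$ with total mean $nh(u)$. By Chernoff's inequality, its relative deviation exceeds $\epsilon/4$ with probability at most $2\exp\{-\epsilon^2nh(u)/48\}$. These probabilities sum to at most $C_\epsilon e^{-c_\epsilon N'}$. Monotonicity of $H_X$ and $h$ then bounds the relative deviation between grid points by $\epsilon$. ∎

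### A.3 Proof of Lemma 3

Let $K_n$ be the cumulant-generating function of $S_n$. Then
$$
K_n(\zeta)=\frac{\zeta^2}2+\sum_k\Big\{\log\cosh(x_k^{(n)}\zeta)-\frac{(x_k^{(n)}\zeta)^2}2\Big\}.
$$
On a compact subset of the strip $|\operatorname{Im}\zeta|<\pi/2$, the $k$th term is bounded by $C|x_k^{(n)}|^4\le C/k^2$. Hence $K_n\to K$ locally uniformly in the strip, together with all derivatives. This gives convergence in distribution. It also gives locally uniform convergence of the saddlepoints on $(-A,A)$, because $K''>0$ on $\mathbb R$.

The functions
$$
\frac\lambda s=K''(s)^{1/2},\qquad\frac rs=\Big\{2\int_0^1wK''(sw)\,dw\Big\}^{1/2}
$$
are positive and analytic on $\mathbb R$, and they agree at zero. Thus $1/\lambda-1/r$ is analytic, including at zero. Its counterparts for $K_n$ converge to it locally uniformly. The assertions about $\hat Q$ now follow from (1). ∎

### A.4 Proof of Lemma 4

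Write $\eta=\eta_m$ and $S_0=\sum_{i>m}x_i\xi_i$. The variable $S_0$ is symmetric, and $\mathbb P[|S_0|>\eta]\le\eta^2$. The first $m$ terms sum to $B$ with probability $2^{-m}$, and otherwise sum to at most $B-2$. For small $\eta$, these facts give the stated bounds on $\mathbb P[B-\eta\le S\le B]$ and on $p(y)$.

If there is no saddlepoint, then $p(y)/\hat p(y)=p(y)\le3/4$. Otherwise, let $s>0$ be the saddlepoint and let $K_0$ be the cumulant-generating function of $S_0$. The inequalities $B-\eta\le K'(s)\le B$ give
$$
K_0'(s)\le\sum_{i\le m}|x_i|\{1-\tanh(s|x_i|)\}\le\eta+s\eta^4.
$$
In particular $1-\tanh s\le\eta+s\eta^4$, so $s\to\infty$ uniformly as $\eta\to0$.

By concavity, $sK_0''(s)\le K_0'(s)$. Therefore
$$
\lambda^2\le m\sup_{z\ge s}\big\{z^2\operatorname{sech}^2z+z(1-\tanh z)\big\}\to0.
$$
Meanwhile $r^2\ge2\iota(s)\ge1$ for small $\eta$. Chernoff's bound gives $p(y)\le e^{-r^2/2}$, whereas $\hat p(y)\ge\phi(r)(1/\lambda-1)$. Hence
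$$
0<\frac{p(y)}{\hat p(y)}\le\frac{\sqrt{2\pi}\,\lambda}{1-\lambda},
$$
which tends to zero uniformly as $\eta\to0$. ∎

## Appendix B: Proofs for the sign-flipping test

### B.1 Proof of Corollary 1

Let $e_n$ be the conditional expectation of $\min\{1,|p(T_n)/\hat p(T_n)-1|\}$ given the magnitudes. The ratio tends to one in probability if and only if $e_n\to0$ in probability.

By Theorem 3, along any deterministic sequence of nonzero magnitude vectors, $e_n\to0$ if and only if $\max_iX_{in}^2/\sum_iX_{in}^2\to0$. The claim follows because convergence in probability is equivalent to every subsequence having an almost surely convergent further subsequence. ∎

### B.2 Proof of Theorem 4

**Part (i).** O'Brien (1980) proved that, for i.i.d. data, $\max_iX_i^2/\sum_iX_i^2\to0$ in probability if and only if $X$ is in DAN. Combine this with the equivalence of (a) and (b) in Theorem 3, using the subsequence argument above for all integers $b$ at once.

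**Part (ii).** Sufficiency is Theorem 2 with $N=a_n$.

For necessity, suppose that $X$ is outside the Feller class. For each $j$, choose $t_j$ so that $\pi_j=\mathbb P[|X|>t_j]>0$ and
$$
\frac{j+1}{R_X(t_j)}\le\frac1j\min_{1\le m\le2j}\eta_m^4.
$$
By taking $t_j$ large, we can also make $n_j=\lceil j/\pi_j\rceil$ strictly increasing and at least $j^2$.

In a sample of size $n_j$, let $m$ be the number of magnitudes exceeding $t_j$. It is binomial with mean in $[j,j+1]$, so $j/2\le m\le2j$ with probability tending to one. The sum of squares of the other observations has expectation at most $t_j^2(j+1)/R_X(t_j)$. By Markov's inequality, Lemma 4 applies after rescaling, with probability tending to one.

For large $j$, it provides a positive cutoff with $j/4\le L(y)\le2j$ and relative error at least $1/4$. Set $a_n=j/4$ and $b_n=2j$ for $n_j\le n<n_{j+1}$. Then $a_n\to\infty$ and $b_n\le2\sqrt n$, but $\operatorname{RE}_n(a_n,b_n)$ does not tend to zero in probability.

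**Part (iii), sufficiency.** Almost surely, $I(s)/n\to\mathbb E\iota(sX)$. This limit increases strictly and continuously from $0$ to $q\log2$. Choose $0<s_1<s_2$ with $\mathbb E\iota(s_1X)<\epsilon$ and $\mathbb E\iota(s_2X)>q\log2-\epsilon$. Fix $U\ge100s_2$.

The functions $u\mapsto u^{-2}\sin^2(uX)\operatorname{sech}^2(s_2X)$ extend continuously to $[0,U]$ and are uniformly bounded. By the uniform law of large numbers, $D_{s_2}(u)/(nu^2)$ converges almost surely and uniformly to their expectation. This limit is continuous, and it is positive on $[0,U]$ because $X$ is not arithmetic.

For $s\in[s_1,s_2]$ we have $D_s\ge D_{s_2}$ and $H(s)\asymp n$. Thus (3) eventually holds throughout this interval, with $\delta$ independent of $n$ and $s$. By the last assertion of Theorem 1, the corresponding cutoffs cover the required range of $L$. Equation (4) bounds the upper limit of the relative error by $40s_2/U$. Now let $U\to\infty$.

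**Part (iii), necessity.** Suppose that $X\in\tau\mathbb Z$. Choose $y_1$ and $y_2=y_1+\tau/2$ in the interval $(k\tau,(k+1)\tau]$ containing $K'(1)$. Then $p(y_1)=p(y_2)$.

On $[1/2,2]$, almost surely for large $n$, we have $K''\asymp n$, $I\asymp n$ and $|K'''|\le Cn$. Both saddlepoints are therefore $1+O(1/n)$. Since $dI/dy=s$, equation (8) gives $\hat p(y_2)/\hat p(y_1)\to e^{-\tau/2}$. The relative errors at $y_1$ and $y_2$ cannot both vanish.

It remains to check that these cutoffs lie in the stated range. Chernoff's bound gives $L(y_1)\ge I(1/2)$. Under the tilt $s=2$, the interval $K'(2)\pm2\sqrt{K''(2)}$ has probability at least $3/4$, and it eventually lies above $y_2$. Undoing the tilt gives $L(y_2)\le I(2)+O(\sqrt n)$. Both cutoffs are thus in range for sufficiently small $\epsilon$. ∎

### B.3 Proof of Corollary 2

Put $\ell=\log(1/\alpha)$ and apply Theorem 2 with $N=\ell/2$. On $\mathcal A_N$, the relative error at cutoffs with $\alpha^2\le p(y)\le\sqrt\alpha$ is at most
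$$
\Delta=C\big(1/\ell+\sqrt{\ell/n}\big).
$$
By decreasing $c$, we may assume $\Delta\le1/10$. We condition on the magnitudes throughout.

**Upper bound.** For $s>0$, the inequality $\lambda\le r$ gives $\hat p\ge1-\Phi(r)$. Also $p\le e^{-r^2/2}$. Rejection therefore implies $p(T_n)\le C\alpha\sqrt\ell\le\sqrt\alpha$. So the conditional rejection probability is always at most $C\alpha\sqrt\ell$.

On $\mathcal A_N$, rejection further implies $p(T_n)\le(1+\Delta)\alpha$. There the conditional rejection probability is at most $(1+\Delta)\alpha$.

**Lower bound.** On $\mathcal A_N$, the proof of Theorem 2 shows that $p/\hat p\in[1/2,3/2]$ between the two cutoffs in (12). By continuity of $\hat p$, there is $y_1>0$ between them with $\hat p(y_1)=(1-2\Delta)\alpha$. Then
$$
(1-3\Delta)\alpha\le p(y_1)\le(1-\Delta)\alpha.
$$
Every $y\ge y_1$ with $p(y)\ge\alpha^2$ satisfies $\hat p(y)\le\alpha$. The conditional rejection probability is hence at least $(1-3\Delta)\alpha-\alpha^2$.

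Averaging these bounds and using $\mathbb P[\mathcal A_N^c]\le Ce^{-c\ell}$ proves the claim. ∎

### B.4 Proof of Theorem 5

By Karamata's theorem, $X$ is in the Feller class. Work on $\mathcal A_{a_n}$, with the notation of Section 4.3. By (11) and (12), the relevant saddlepoints lie in $[u_0,C\sqrt{b_n/n}]$, where $nh(u_0)\to\infty$. Since $b_n=o(n^{1/3})$, Theorem 1 and (11) give, uniformly,
$$
\frac{p(y)}{\hat p(y)}-1=\mathcal E(s)+o\big(1/L(y)\big),\qquad L(y)\sim I(s).\tag{19}
$$

Let $f_0=\iota$ and $f_{j+1}(z)=zf_j'(z)$. Then $|f_j(z)|\le C_j\min(z^2,1)$. The $j$th dot derivative of $I$ is $I^{[j]}(s)=\sum_if_j(sX_i)$, and its variance is at most $Cnh(s)$.

Fix $\epsilon\in(0,1)$ and consider the grid points $u_0e^{k\epsilon}\le U$. By (9), the sum of $1/(nh(u))$ over this grid is $O_\epsilon(1/a_n)$. Chebyshev's inequality shows that, with probability tending to one,
$$
|I^{[j]}(u)-\mathbb EI^{[j]}(u)|\le\epsilon\,nh(u)
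$$
at every grid point, for $j\le3$. Since $|I^{[j+1]}|\le CH\le Cnh$, this extends between grid points with $C\epsilon$ in place of $\epsilon$.

As $s\to0$, regular variation gives $h(s)\asymp\mathbb P[|X|>1/s]$ and
$$
\frac{\mathbb Ef_j(sX)}{\mathbb P[|X|>1/s]}\to\gamma\int_0^\infty f_j(z)z^{-\gamma-1}\,dz=\gamma^{j+1}\int_0^\infty\iota(z)z^{-\gamma-1}\,dz.
$$
Karamata's theorem controls the contribution from small $z$, and the equality follows by integration by parts.

Consequently $I^{[j]}/I\to\gamma^j$ in probability for $j\le3$, uniformly over the relevant saddlepoints. Thus $\rho\to\gamma$, $d\to0$ and $\dot d\to0$. Identity (15) yields $\lambda^2\mathcal E(s)\to-g(\gamma)/8$. Finally, $\lambda^2=\rho I(s)\sim\gamma L(y)$, and substitution in (19) completes the proof. ∎
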